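\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\rest}{\mathrm{rest}}
\newcommand{\GraphSAT}{\textsc{GraphSAT}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Local rewriting in \textsc{GraphSAT} -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multi-hypergraph supports a family of boolean formulae, obtained by turning
its edges into distinct clauses with arbitrary signs. GraphSAT asks whether
all of these formulae are satisfiable. The local rewriting theorem of Karve
and Hirani removes a vertex from this question, in exchange for a union over
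the 2-partitions of the link of that vertex. We give a short self-contained
proof, valid for all edge sizes and multiplicities. The signs at the vertex
are themselves a partition of the link. Both sides of the theorem can
therefore be indexed by the same data and compared one formula at a time, by
the elimination step of Davis and Putnam. The proof uses no lemmas, and it
applies whether or not a part of a partition may be empty. At a vertex without
a loop we obtain the theorem as originally stated. A loop at the vertex must
be kept in the link as an empty edge. The original definition discards it, and
we show by example that the statement can then fail.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

We give a short proof of the main theorem on \GraphSAT, a decision problem
introduced by Karve and Hirani \cite{KaHi2021} (see also \cite{Karve2021}).
Forgetting the negations in a formula in conjunctive normal form (a Cnf)
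leaves a multi-hypergraph, with one edge for each clause. \GraphSAT{} starts
from the multi-hypergraph and asks whether every Cnf that gives rise to it is
satisfiable.

The local rewriting theorem \cite[Theorem 3.5]{KaHi2021} replaces this question
by an equivalent one in which a chosen vertex \(v\) no longer appears. The
reduction rules of that paper are derived from it. We prove it here as Theorem
\ref{thm:main}. Our statement includes the original one whenever \(v\) has no
loop or has degree \(1\). In the remaining case the original statement is false
in general, and ours corrects it by letting each loop at \(v\) leave an empty
edge in the link.

The proof in \cite{KaHi2021}, which is the only one we know of, works with
operations on sets of Cnfs. It defines a vertex assignment operator
\(\g{g}\mapsto\g{g}[v]\) and proves in a lemma that this preserves
satisfiability status. It then moves the operator onto the star of \(v\), pulls
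a union through a conjunction, and evaluates the operator on the star by
proving two inclusions. Degree \(1\) has an argument of its own. That
partitions with an empty part can be ignored is stated afterwards, without
proof.

We replace these steps by a single parametrization. A Cnf on the graph and a
Cnf in the rewritten set are both described by a triple \((p,q,r)\), and the two
Cnfs belonging to one triple are equi-satisfiable. The operator, its lemma, the
star and the two inclusions are then unnecessary. Degree \(1\) and the removal
of empty parts both come from inspecting the triples in which \(p\) or \(q\) has
no clauses.

The logical fact behind both proofs is classical.

\begin{theorem*}[Davis and Putnam, Rule III in \cite{DaPu1960}]
If the variable \(v\) does not occur in the Cnfs \(p\), \(q\) and \(r\), then
\((v\vee p)\wedge(\overline{v}\vee q)\wedge r\) is satisfiable if and only if
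\((p\vee q)\wedge r\) is satisfiable.
\end{theorem*}

It is proved by trying the two values of \(v\), and we do so where it is needed.
Sorting clauses by the sign of \(v\) is common to \cite{DaPu1960} and
\cite{KaHi2021}. Discarding a variable that has only one sign is the
affirmative-negative rule of \cite{DaPu1960}. For a vertex that subdivides an
edge of a simple graph, Karve and Hirani already argue directly on formulae,
including the one-sign case \cite[proof of Theorem 4]{KaHi2020}. Our proof can
be read as an extension of that argument to every vertex of every
multi-hypergraph. The connection between Davis--Putnam elimination and
smoothing of graphs is also used, for 2-Cnfs, by Abbasizanjani and Kullmann
\cite[\S 7.2]{AbKu2020}. Our contribution is the shorter route from these ideas
to the full theorem, together with the correction at loops.

Section \ref{sec:defs} fixes the definitions. Section \ref{sec:local} states and
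proves the theorem, and then gives the example concerning loops. Section
\ref{sec:conclusion} concludes.

\section{Definitions and notation}
\label{sec:defs}

We describe formulae in \S\ref{sec:formulae} and graphs in \S\ref{sec:graphs}.
The notions are those of \cite[\S 2]{KaHi2021}, except that we allow clauses,
Cnfs, edges and graphs to be empty. The empty clause and the empty Cnf take the
place of the constants false and true. No finiteness is assumed.

\subsection{Boolean formulae}
\label{sec:formulae}

Fix a countable set \(V\) of \emph{variables}. Each \(v\in V\) has two
\emph{literals}, \(v\) and \(\overline{v}\). A \emph{clause} is a set of
literals, and a \emph{Cnf} is a set of clauses. An assignment of truth values
to \(V\) \emph{satisfies} a Cnf if it makes some literal of each clause true. A
Cnf is \emph{satisfiable} if some assignment satisfies it. We write \(\top\) for
the Cnf with no clauses.

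For Cnfs \(x\) and \(y\), put
\[
  x\wedge y = x\cup y,
  \qquad
  x\vee y=\{c\cup d \mid c\in x,\ d\in y\}.
\]
These have their usual logical meanings, since \(c\cup d\) is false exactly when
both \(c\) and \(d\) are false. We identify a literal \(l\) with the Cnf
\(\{\{l\}\}\), so \(l\vee x\) is the result of adding \(l\) to each clause of
\(x\). Note that \(x\vee\top=\top\) and \(x\wedge\top=x\).

\subsection{Graphs and satisfiability}
\label{sec:graphs}

The elements of \(V\) also serve as \emph{vertices}. An \emph{edge} is a set of
vertices, a \emph{loop} is an edge of size one, and a \emph{graph} is a multiset
of edges. Edges are always counted with multiplicity. The \emph{degree} of a
vertex is the number of edges containing it. We write, for instance,
\(\g{(ab)(a)}\) for the graph with edges \(\{a,b\}\) and \(\{a\}\).

A clause \emph{lives on} an edge if it consists of exactly one literal for each
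vertex of the edge. A Cnf \emph{lives on} a graph if it is obtained by choosing
a clause on each edge, with distinct clauses on distinct copies of the same
edge. As in \cite{KaHi2021}, the symbol \(\g{g}\) denotes both a graph and the
set of Cnfs living on it. This set may be empty, as it is for a loop of
multiplicity \(3\). For the graph with no edges it is \(\{\top\}\).

For sets of Cnfs \(\g{s}\) and \(\g{t}\), put
\[
  \g{s}\wedge\g{t}=\{x\wedge y\mid x\in\g{s},\ y\in\g{t}\},
  \qquad
  \g{s}\vee\g{t}=\{x\vee y\mid x\in\g{s},\ y\in\g{t}\}.
\]
A set of Cnfs is \emph{unsatisfiable} if it is empty or has an unsatisfiable
member, and \emph{totally satisfiable} otherwise. We write \(\g{s}\sim\g{t}\) if
the two sets have the same status.

\section{Local rewriting in graphs}
\label{sec:local}

We name the pieces of a graph around a vertex in \S\ref{sec:parts} and prove the
theorem in \S\ref{sec:theorem}. In \S\ref{sec:loops} we explain why the link has
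to record loops.

\subsection{Parts of a graph}
\label{sec:parts}

Let \(\g{g}\) be a graph and \(v\) a vertex.
\begin{itemize}
\item The graph \(\rest(\g{g},v)\) consists of the edges of \(\g{g}\) that avoid
  \(v\).
\item The graph \(\link(\g{g},v)\) has one edge \(e\setminus\{v\}\) for each edge
  \(e\) of \(\g{g}\) that contains \(v\). A loop at \(v\) contributes an empty
  edge, which we keep. The number of edges in the link is thus the degree of
  \(v\).
\item A \emph{\(2\)-partition} of a graph divides its edges between two graphs
  \(\g{h_1}\) and \(\g{h_2}\). Copies of one edge may go to different parts. The
  partition is \emph{proper} if each part receives at least one edge.
\end{itemize}

\subsection{The local rewriting theorem}
\label{sec:theorem}

Parts (b) and (c) below are the two assertions of \cite[Theorem 3.5]{KaHi2021},
with the link as just defined.

\begin{thm}
\label{thm:main}
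Let \(\g{g}\) be a graph and \(v\) a vertex, with any loops at \(v\) kept in
\(\link(\g{g},v)\) as empty edges.
\begin{enumerate}
\item[(a)] With the union taken over all \(2\)-partitions of \(\link(\g{g},v)\),
  \begin{equation}
  \label{eq:rewrite}
    \g{g}\;\sim\;\bigcup_{\{\g{h_1},\,\g{h_2}\}}
    (\g{h_1}\vee\g{h_2})\wedge\rest(\g{g},v).
  \end{equation}
\item[(b)] If \(v\) has degree \(1\), then \(\g{g}\sim\rest(\g{g},v)\).
\item[(c)] If \(v\) has degree at least \(2\), then \eqref{eq:rewrite} also holds
  with the union taken over the proper \(2\)-partitions only.
\end{enumerate}
\end{thm}

\begin{proof}
Let \((p,q,r)\) range over the triples with \(r\in\rest(\g{g},v)\) and with
\(p\in\g{h_1}\), \(q\in\g{h_2}\) for some \(2\)-partition of the link. Put
\[
  x=(v\vee p)\wedge(\overline{v}\vee q)\wedge r,
  \qquad
  y=(p\vee q)\wedge r.
\]
The Cnfs \(y\) make up the right side of \eqref{eq:rewrite}, by definition. The
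Cnfs \(x\) make up \(\g{g}\). Indeed, a clause on an edge \(e\ni v\) is a sign for
\(v\) together with a clause on \(e\setminus\{v\}\). A choice of all these signs
is a division of the link into \(\g{h_1}\) and \(\g{h_2}\), and the full clauses
are distinct exactly when the shortened ones are distinct within each part.

Now \(x\) becomes \(p\wedge r\) when \(v\) is false and \(q\wedge r\) when \(v\) is
true. Since \(v\) does not occur in \(p\), \(q\) or \(r\), the Cnf \(x\) is
satisfiable if and only if \(y\) is. The two sides of \eqref{eq:rewrite} are
indexed by the same triples, so (a) follows, even when there are no triples.

A triple from an improper partition has \(p=\top\) or \(q=\top\), and hence
\(y=r\). In degree \(1\) every partition is improper, and every \(r\) occurs
because the single edge of the link carries a clause. This gives (b). In degree
at least \(2\), such a triple has two or more clauses in one of \(p,q\) and none
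in the other. Moving one clause across gives a triple from a proper partition,
whose \(y\) contains every clause of \(r\) and so is unsatisfiable if \(r\) is.
Dropping the improper partitions therefore changes neither whether the union is
empty nor whether it has an unsatisfiable member. This gives (c).
\end{proof}

\begin{remark}
The unions in (a) and (c) can differ as sets. For \(\g{g}=\g{(va)(vb)}\), the
proper partition yields the four Cnfs on \(\g{(ab)}\), while the improper one
yields \(\top\). The latter corresponds to Cnfs such as
\((v\vee a)\wedge(v\vee b)\), in which \(v\) has only one sign. Thus the equality
of sets used in the proof in \cite{KaHi2021} requires improper partitions. The
reduction rules there are computed from proper partitions alone, and (c) is the
statement that permits this.
\end{remark}

\subsection{Loops at the rewritten vertex}
\label{sec:loops}

In \cite[\S 3.2]{KaHi2021}, empty edges are deleted from the link. This makes no
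difference when \(v\) has no loop, whatever loops occur elsewhere, and it does
not affect (b). It can, however, make (a) and (c) false.

Take \(\g{g}=\g{(v)(va)(vb)(a)}\). This graph is unsatisfiable, because
\[
  v\wedge(\overline{v}\vee a)\wedge(v\vee b)\wedge\overline{a}
\]
lives on it. Its rest at \(v\) is \(\g{(a)}\). With the empty edge deleted, its
link would be \(\g{(a)(b)}\). The right side of \eqref{eq:rewrite} would then
consist of the Cnfs on \(\g{(ab)(a)}\), together with those on \(\g{(a)}\) if
improper partitions are allowed. All of these are satisfiable: use \(a\) to
satisfy the clause on the loop, and \(b\) to satisfy the other clause if there is
one. So \eqref{eq:rewrite} would fail under either reading of
``\(2\)-partition''.

With the empty edge kept, the partition \(\g{h_1}=(\varnothing)\g{(b)}\),
\(\g{h_2}=\g{(a)}\) contributes the unsatisfiable Cnf
\(a\wedge(a\vee b)\wedge\overline{a}\), as Theorem \ref{thm:main} requires.

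\section{Conclusion and future directions}
\label{sec:conclusion}

Once loops are recorded in the link, the local rewriting theorem is
Davis--Putnam elimination applied to each Cnf on a graph, with the
\(2\)-partitions listing the possible signs of the eliminated variable. The
argument says nothing about the cost of repeated rewriting, and the rewritten
set need not be a union of graphs \cite[\S 2.5.5]{KaHi2021}. We have not
addressed the questions in \cite{KaHi2021} on the complexity of \GraphSAT{} for
edges of size at most three, or on whether finitely many reduction rules
suffice.

\end{document}
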